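\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\overline{\mathcal{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Which Hausdorff measures are contracted\\ by gradient flows on normed spaces?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ohta showed that the gradient flows of all convex functions on a normed space contract distances only if the norm comes from an inner product.
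We ask for which $s$ they contract the $s$-dimensional Hausdorff measure, up to a constant independent of time and of the convex $C^2$-function.
For strictly convex, possibly asymmetric norms on $\R^n$ with $n\ge3$, such an estimate with $s<n-1$ characterizes inner products.
With $s=n-1$, it characterizes the norms whose unit ball is an ellipsoid with an arbitrary center.
Every other smooth, strongly convex norm has a critical exponent strictly between $n-1$ and $n$.
This exponent is at most $n-1+(\frac{K-1}{K+1})^2$, where $K$ is the distortion of the fundamental tensor, and the bound is sharp.
On $\ell_p^n$ with $p\ne2$, the estimate fails for every $s<n$.
\end{abstract}

\section{Introduction}

The gradient flow of a convex function on a Hilbert space is a semigroup of $1$-Lipschitz maps \cite{Br}, and much of the theory of gradient flows in metric spaces is organized around this contraction property \cite{AGS}.
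Normed spaces are the simplest spaces in which it breaks down.
Ohta and Sturm \cite{OS} found a convex function on a normed plane whose flow increases some distances.
Ohta \cite[Theorem~3.1]{Oh} then proved that such a function exists for every strictly convex norm on $\R^n$ not induced from an inner product (see \cite{RQ} for a related failure in discrete time).
Whether some weaker estimate survives is raised as a problem in \cite{OZ,Oh}.
On the grounds of scaling, \cite[Remark~3.3]{Oh} suggests the form
\begin{equation}\label{eq:Lip}
\|\zeta(t)-\xi(t)\|\le C\|\zeta(0)-\xi(0)\|
\end{equation}
for gradient curves $\xi,\zeta$, with $C$ depending only on the norm.

A $1$-Lipschitz map contracts Hausdorff measures of all dimensions, and these properties need not be lost together.
Indeed, for a smooth norm, the divergence of the velocity field is minus the trace of a product of two positive semidefinite matrices, so that the flow still contracts volume.
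Thus contraction fails for length and holds for volume, and one may ask where the transition takes place.
We have not found this question in the literature.

To make it precise, let $\|\cdot\|$ be a strictly convex, possibly asymmetric norm on $\R^n$.
Given a convex function $f$, let $\Phi_t(E)$ be the set of points reached at time $t$ by its gradient curves starting in $E$.
For $0<s\le n$, we say that the norm satisfies $(\mathrm C_s)$ if there is a constant $C$ such that
\[
\cH^s\bigl(\Phi_t(E)\bigr)\le C\,\cH^s(E)
\]
for all convex $f\in C^2(\R^n)$, $t\ge0$ and $E\subset\R^n$.
The choice of the norm defining the Hausdorff measure $\cH^s$ affects only $C$.
Note that \eqref{eq:Lip} implies $(\mathrm C_s)$ for every $s$.
We define the \emph{contraction dimension} by
\[
\delta:=\inf\bigl(\{s\in(0,n]\mid(\mathrm C_s)\text{ holds}\}\cup\{n\}\bigr).
\]
For $n\ge3$, we shall prove the following.
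\begin{enumerate}[(1)]
\item Inner product spaces have $\delta=0$, and all other spaces have $\delta\ge n-1$ (Theorem~\ref{th:gap}).
\item The area estimate $(\mathrm C_{n-1})$ holds if and only if the unit ball is an ellipsoid, not necessarily centered at the origin (a \emph{Randers norm}).
All other norms have $\delta>n-1$ (Theorems~\ref{th:area} and \ref{th:ell}).
\item A smooth, strongly convex norm of distortion at most $K$ (see Subsection~\ref{ssc:norm}) satisfies
\[
\delta\le n-1+\biggl(\frac{K-1}{K+1}\biggr)^2<n,
\]
and this bound is sharp for every $K>1$ (Theorems~\ref{th:upper} and \ref{th:sharp}).
\item The space $\ell_p^n$ has $\delta=n$ for all $p\in(1,\infty)\setminus\{2\}$ (Theorem~\ref{th:sharp}).
\end{enumerate}
Hence every smooth, strongly convex norm admits a scaling invariant contraction estimate below the top dimension, although \eqref{eq:Lip} holds only for inner products.
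Unless the unit ball is an ellipsoid, the critical dimension of such a norm is not an integer.

The positive results rest on the singular value function of Douady and Oesterl\'e \cite{DO}.
For the negative results we develop the idea in \cite{Oh} of testing with the maximum of two linear functions.
We show that any finite sequence of transversal crossings of the creases of such functions can be realized by one smooth convex function.
This yields a semigroup of matrices, whose growth can be studied without any smoothness of the norm.

Section~\ref{sc:pre} fixes notation and relates $(\mathrm C_s)$ to singular values.
We prove the contraction estimates in Section~\ref{sc:pos}, and the rigidity and sharpness theorems in Section~\ref{sc:neg}.

\section{Preliminaries}\label{sc:pre}

We identify vectors and covectors by an auxiliary inner product $\ip\cdot\cdot$, which also defines $\cH^s$.
The associated norms of vectors, multivectors and operators are denoted by $|\cdot|$.
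We write $(a\otimes b)x=\ip bx a$, and $\iota_a$ for the interior product.
For a matrix $A$, $\spr A$ is its spectral radius and $A^\#$ is its cofactor matrix.
The map $A\mapsto A^\#$ is continuous and multiplicative, and $A^\#=(\det A)A^{-\top}$ if $A$ is invertible.

\subsection{Gradient curves and the dual norm}\label{ssc:norm}

Our norms are only positively homogeneous, and they are always strictly convex.
The dual norm $F(\alpha):=\sup\{\ip\alpha x\mid\|x\|\le1\}$ is therefore $C^1$ on $\R^n\setminus\{0\}$.
The Legendre transform $\cL:=D[F^2/2]$ is continuous and monotone.
As in \cite[\S2.1]{Oh}, a \emph{gradient curve} of $f\in C^2(\R^n)$ is a solution to
\[
\dot\xi=\cL\bigl(-\d f(\xi)\bigr).
\]

Put $\Sigma:=\{F=1\}$.
For $\pi\in\Sigma$, the vector $e=e(\pi):=DF(\pi)$ is the unique vector with $\|e\|=\ip\pi e=1$, and $T_\pi:=\{q\mid\ip qe=0\}$ is the tangent space of $\Sigma$.
We abbreviate $e(\pi')$ to $e'$, and so on.
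Since $\ip\pi{e'}\le1$ and $\ip{\pi'}e\le1$, we have
\begin{equation}\label{eq:small}
0\le1-\ip\pi{e'}\le\ip{\pi-\pi'}{e-e'}=o(|\pi-\pi'|)
\end{equation}
uniformly on $\Sigma$.

We call $\|\cdot\|$ a \emph{Minkowski norm} if it is smooth and strongly convex.
Equivalently, $F$ is $C^\infty$ on $\R^n\setminus\{0\}$ and $g^*(\alpha):=D^2[F^2/2](\alpha)$ is positive-definite there.
Such a norm has \emph{distortion at most $K$} if the auxiliary inner product can be chosen so that, for each $\alpha\ne0$, the largest eigenvalue of $g^*(\alpha)$ is at most $K^2$ times the smallest.
Every Minkowski norm has finite distortion.
The unit ball of $\|\cdot\|$ is an ellipsoid if and only if, for a suitable auxiliary inner product,
\begin{equation}\label{eq:Randers}
F(\alpha)=|\alpha|+\ip\alpha c,\qquad|c|<1.
\end{equation}

\subsection{Hausdorff measures and singular values}

Write $s=m+\theta$ with an integer $m$ and $\theta\in(0,1]$.
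For a linear map $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
\[
\omega_s(A):=\sigma_1\cdots\sigma_m\sigma_{m+1}^\theta,\qquad\omega_0(A):=1.
\]
If $A$ is an invertible $n\times n$ matrix, then $\log\omega_s(A)$ is concave in $s$, $\omega_{n-1}(A)=|A^\#|$, and
\begin{equation}\label{eq:omega}
\omega_s(A)=|\det A|\,|A^{-1}|^{n-s}\qquad\text{for }n-1\le s\le n.
\end{equation}
The upper bound in the next lemma is the covering argument of \cite{DO}.

\begin{lemma}\label{lm:DO}
Let $\Phi$ be a $C^1$-map from an open set $U\subset\R^n$ to $\R^n$ with invertible differential, and put $M:=\sup_U\omega_s(\d\Phi)$.
The least $C\in[0,\infty]$ such that $\cH^s(\Phi(E))\le C\cH^s(E)$ for all $E\subset U$ satisfies $M\le C\le c_nM$, where $c_n$ depends only on $n$.
\end{lemma}

\begin{proof}
Near any $x\in U$, $\Phi$ is $\d\Phi(x)$ followed by a map whose bi-Lipschitz constant is arbitrarily close to $1$.
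By localization and scaling, it suffices to consider $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$.
The image of a set of diameter $r$ is covered by at most $2^m\sigma_1\cdots\sigma_m/\sigma_{m+1}^m$ cubes of side $\sigma_{m+1}r$, which gives the upper bound.

Next, let $Z\subset\R$ be a self-similar Cantor set of dimension $\theta$ (an interval if $\theta=1$).
Then $E:=[0,1]^m\times Z\times\{0\}$ satisfies $0<\cH^s(E)<\infty$.
By translation invariance, $B\mapsto\cH^s(B\times Z\times\{0\})$ is a multiple of the Lebesgue measure of $\R^m$.
Applying this to $\sigma_{m+1}^{-1}AE$, we obtain $\cH^s(AE)=\omega_s(A)\cH^s(E)$.
\end{proof}

\section{Contraction of Hausdorff measures}\label{sc:pos}

In this section $\|\cdot\|$ is a Minkowski norm, $n\ge2$, and $f\in C^2(\R^n)$ is convex.
The velocity field $\cL(-\d f)$ is locally Lipschitz, and it is $C^1$ outside the set of minimizers.
The minimizers are fixed, and no other gradient curve reaches them.
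Along a nonconstant gradient curve $\xi$, put
\[
\alpha:=-\d f(\xi),\quad G:=g^*(\alpha),\quad S:=D^2f(\xi)\ge0,\quad J:=\d\Phi_t\bigl(\xi(0)\bigr).
\]
Then
\begin{equation}\label{eq:lin}
\dot\alpha=-S\cL(\alpha),\qquad\dot J=-GSJ,\qquad\frac\d{\d t}\log\det J=-\tr(GS)\le0.
\end{equation}
In particular, the speed $F(\alpha)$ is nonincreasing and $\Phi_t$ is defined for all $t\ge0$.
By Lemma~\ref{lm:DO}, $(\mathrm C_s)$ is equivalent to a bound on $\omega_s(J)$ independent of $f,\xi$ and $t$.
Concavity gives $\omega_{s'}\le\omega_s^{s'/s}$ for $s'\ge s$, so a Minkowski norm satisfies $(\mathrm C_s)$ for all $s\in(\delta,n]$.

\begin{theorem}[Contraction below the top dimension]\label{th:upper}
A Minkowski norm of distortion at most $K$ satisfies $(\mathrm C_s)$ whenever
\[
n-1+\biggl(\frac{K-1}{K+1}\biggr)^2\le s\le n.
\]
For the inner product in the definition of distortion, the constant depends only on $n$.
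\end{theorem}

\begin{proof}
The Kantorovich inequality reads $|w||Gw|\le\frac{K^2+1}{2K}\ip w{Gw}$.
Hence, for all $w,y\in\R^n$,
\[
\ip wy\ip{Gw}y\le\frac{\ip w{Gw}+|w||Gw|}2|y|^2\le\lambda\ip w{Gw}|y|^2,\qquad\lambda:=\frac{(K+1)^2}{4K}.
\]
Since $S$ is a sum of matrices $w\otimes w$, we find $\ip{SGy}y\le\lambda\tr(GS)|y|^2$.
The vector $y=J^{-\top}y_0$ solves $\dot y=SGy$, and thus \eqref{eq:lin} yields $|J^{-1}|\le(\det J)^{-\lambda}$.
The assumption on $s$ means $0\le\lambda(n-s)\le1$.
Therefore $\omega_s(J)\le1$ by \eqref{eq:omega}.
\end{proof}

To reach $s=n-1$, we measure area by a quantity that depends on the direction of the flow.

\begin{theorem}[Contraction of area]\label{th:area}
A Minkowski norm satisfies $(\mathrm C_{n-1})$ if its unit ball is an ellipsoid, or if $n=2$.
\end{theorem}

\begin{proof}
Put $\pi:=\alpha/F(\alpha)$ and $h:=D^2F(\pi)$, so that $G=e\otimes e+h$.
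Since $h$ has kernel $\R\pi$, there is $\Lambda>0$ with $|\pi\wedge w|^2\le\Lambda h(w,w)$ for all $\pi\in\Sigma$ and $w\in\R^n$.
The vector $q:=J^\#q_0$ solves $\dot q=SGq-\tr(GS)q$.
We set
\[
a:=\ip qe,\qquad\eta:=\pi\wedge q,\qquad V:=|\eta|^2+2\Lambda a^2.
\]
As $q=a\pi+\iota_e\eta$, the function $V$ is uniformly comparable to $|q|^2$.
It is thus sufficient to show $\dot V\le0$.

The expression for $\dot V$ is linear in $S$, so we may assume $S=w\otimes w$.
With $b:=\ip we$, we have
\[
\dot\pi=-bw+b^2\pi,\qquad\dot e=-b\,hw,\qquad\dot q=\bigl(ab+h(w,q)\bigr)w-\bigl(b^2+h(w,w)\bigr)q.
\]
Put $\Omega:=\pi\wedge w\wedge q$.
Using $\iota_e\Omega=w\wedge q-b\eta+a\,\pi\wedge w$, we obtain
\begin{equation}\label{eq:eta}
\dot a=-h(w,w)a,\qquad\dot\eta=-b^2\eta+2ab\,\pi\wedge w+X,
\end{equation}
where
\[
X:=-b\,\iota_e\Omega+h(w,q)\,\pi\wedge w-h(w,w)\,\pi\wedge q.
\]

We claim that $\ip\eta X\le b^2|\eta|^2/2$.
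If $n=2$, then $\Omega=0$ and $w,q$ are linearly dependent modulo $\pi$, whence $X=0$.
In the case \eqref{eq:Randers}, we have $e=\pi/|\pi|+c$ and $h(x,y)=|\pi|^{-3}\ip{\pi\wedge x}{\pi\wedge y}$.
Decompose $c=c_0\pi/|\pi|+c_\perp$ orthogonally.
Then
\[
\ip\eta X=-b\ip{c_\perp\wedge\eta}\Omega-\frac{|\Omega|^2}{|\pi|}\le\frac{|\pi||c_\perp|^2}4b^2|\eta|^2.
\]
Now $|\pi|=(1+c_0)^{-1}$ and $|c_\perp|^2<1-c_0^2$ give $|\pi||c_\perp|^2<1-c_0<2$, proving the claim.

Consequently, by \eqref{eq:eta},
\[
\ip\eta{\dot\eta}\le-\frac12b^2|\eta|^2+2|ab||\pi\wedge w||\eta|\le2a^2|\pi\wedge w|^2\le2\Lambda h(w,w)a^2=-2\Lambda a\dot a.
\]
This is $\dot V\le0$.
\end{proof}

\section{Non-contraction of Hausdorff measures}\label{sc:neg}

We return to an arbitrary strictly convex norm.

\subsection{Maxima of affine functions}

Given $\alpha,\alpha'\ne0$, put $v:=\cL(\alpha)$, $v':=\cL(\alpha')$ and $w:=\alpha-\alpha'$.
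We call $(\alpha,\alpha')$ \emph{admissible} if $\ip w{v'}>0$.
Then $\ip wv\ge\ip w{v'}$ by monotonicity, and $F(\alpha)>F(\alpha')$ since $F(\alpha)F(\alpha')\ge\ip\alpha{v'}>F(\alpha')^2$.
Gradient curves of $\max\{-\ip\alpha x,-\ip{\alpha'}x\}$ cross the hyperplane $\ker w$ and change their velocity from $v$ to $v'$.
The linear part of the flow across the hyperplane is the usual jump matrix of a discontinuous differential equation (cf.\ \cite{Fi}):
\begin{equation}\label{eq:R}
R=I-\frac{(v-v')\otimes w}{\ip wv},\qquad\det R=\frac{\ip w{v'}}{\ip wv},\qquad R^{-\top}=I+\frac{w\otimes(v-v')}{\ip w{v'}}.
\end{equation}
A \emph{chain} is a sequence $\alpha_0,\dots,\alpha_m$ $(m\ge0)$ such that each $(\alpha_{i-1},\alpha_i)$ is admissible.
Its \emph{matrix} is the product $R_m\cdots R_1$ of the corresponding matrices \eqref{eq:R}.

\begin{lemma}\label{lm:chain}
For every chain, there are a convex $f\in C^\infty(\R^n)$, $t>0$ and a nonempty open set on which $\Phi_t$ is a single-valued affine map whose linear part is the matrix of the chain.
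\end{lemma}

\begin{proof}
Put $t_0:=0$ and $t_{i+1}:=t_i+\ve^i$.
Let $\xi\colon[0,t_{m+1}]\to\R^n$ be a polygonal curve with velocity $v_i:=\cL(\alpha_i)$ on $(t_i,t_{i+1})$, and set $\varphi(t):=-\int_0^t\|\dot\xi\|^2$.
Let $l_j$ be the affine function with $\d l_j=-\alpha_j$ and $l_j(\xi)=\varphi$ on $[t_j,t_{j+1}]$.
On $(t_i,t_{i+1})$, we have
\[
\frac\d{\d t}\bigl[\varphi-l_j(\xi)\bigr]=\ip{\alpha_j-\alpha_i}{v_i}.
\]
This is negative for $i<j$ because $F(\alpha_j)<F(\alpha_i)$, and positive for $i=j+1$ by admissibility.
For small $\ve$, the contribution of $i=j+1$ outweighs all later ones.
Hence $\varphi>l_j(\xi)$ outside $[t_j,t_{j+1}]$.
It follows that $\max_jl_j$ equals $\max\{l_{i-1},l_i\}$ near the vertex $\xi(t_i)$ for $1\le i\le m$, and equals the appropriate single $l_i$ near every other point of $\xi$.

Let $f$ be a mollification of $\max_jl_j$ at a sufficiently small scale.
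Near $\xi(t_i)$, we have $-\d f(x)=\alpha_i+\chi(\ip wx)w$, where $w=\alpha_{i-1}-\alpha_i$ and $\chi$ decreases from $1$ to $0$ across a thin slab.
The velocity depends only on $\ip wx$, and its pairing with $w$ is at least $\ip w{v_i}>0$.
Thus $\ip wx$ solves an autonomous scalar equation with a positive right-hand side, and gradient curves are unique there.
They all cross the slab in the same time and with the same displacement, both of which tend to $0$ with the scale.
Therefore the curves starting near $\xi(0)$ stay near $\xi$, and the flow across the $i$-th slab is affine with linear part $R_i$.
\end{proof}

For $\pi,\pi'\in\Sigma$, let $\cR(\pi,\pi')$ be the set of matrices of chains from a positive multiple of $\pi$ to a positive multiple of $\pi'$, and let $\bR(\pi,\pi')$ be its closure.
Rescaling a chain does not change its matrix.
Hence $\cR(\pi',\pi'')\cR(\pi,\pi')\subset\cR(\pi,\pi'')$, and likewise for the closures.
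By Lemmas~\ref{lm:DO} and \ref{lm:chain}, $(\mathrm C_s)$ implies
\begin{equation}\label{eq:bdd}
\omega_s(R)\le C\qquad\text{for all }\pi,\pi'\in\Sigma\text{ and }R\in\bR(\pi,\pi').
\end{equation}
If moreover $s\ge n-1$, then applying \eqref{eq:bdd} to powers and using \eqref{eq:omega}, we find
\begin{equation}\label{eq:loop}
\det R\cdot(\spr R^{-1})^{n-s}\le1\qquad\text{for all invertible }R\in\bR(\pi,\pi).
\end{equation}

The pair $(\pi,\rho\pi')$ with $\rho>0$ is admissible exactly when $\rho<\ip\pi{e'}$, and its matrix is
\begin{equation}\label{eq:rho}
R=I-\frac{(e-\rho e')\otimes(\pi-\rho\pi')}{1-\rho\ip{\pi'}e}.
\end{equation}
The three theorems below use different choices of $\rho$.

\subsection{Characterizations of inner products and ellipsoids}

\begin{theorem}[Non-contraction below $n-1$]\label{th:gap}
Let $n\ge3$.
If a strictly convex norm on $\R^n$ satisfies $(\mathrm C_s)$ for some $s<n-1$, then it is induced from an inner product.
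\end{theorem}

\begin{proof}
Letting $\rho\to0$ in \eqref{eq:rho}, we see that the projection $P_\pi:=I-e\otimes\pi$ onto $\ker\pi$ belongs to $\bR(\pi,\pi')$ whenever $\ip\pi{e'}>0$.
Take a piecewise $C^1$-path $\pi\colon[0,1]\to\Sigma$ and put $\pi_j:=\pi(j/m)$.
For $u\in\ker\pi_j$, we have $P_{\pi_{j+1}}u=u-\ip{\pi_{j+1}-\pi_j}ue_{j+1}$.
This is an Euler scheme for the linear equation
\begin{equation}\label{eq:par}
\dot u=-\ip{\dot\pi}u\,e.
\end{equation}
(For a Minkowski norm, \eqref{eq:par} is the parallel transport of the centro-affine connection of the unit sphere \cite{NS}.)
Hence $P_{\pi_m}\cdots P_{\pi_0}$ converges to $UP_{\pi(0)}\in\bR(\pi(0),\pi(1))$, where $U\colon\ker\pi(0)\to\ker\pi(1)$ is the solution map of \eqref{eq:par}.
The reverse path gives $U^{-1}$.

Equip $\ker\pi$ with the volume form $\det(e,\cdot,\dots,\cdot)$.
The map $P_{\pi_{j+1}}\colon\ker\pi_j\to\ker\pi_{j+1}$ has determinant $\ip{\pi_j}{e_{j+1}}$, and so $\det U=1$ by \eqref{eq:small}.
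The loops at a fixed point of $\Sigma$ thus give a group of maps $U$ of an $(n-1)$-dimensional space with $\omega_0(U)=\omega_{n-1}(U)=1$.
Each $U$ is a restriction of $UP_{\pi(0)}$, so \eqref{eq:bdd} gives $\omega_s(U)\le C$.
Since $0<s<n-1$, concavity yields a uniform bound on $\omega_1(U)=|U|$.
The group is bounded and therefore preserves an inner product.
Transporting it, we obtain positive-definite quadratic forms $Q_\pi$ on $\ker\pi$ which are preserved by \eqref{eq:par} along all paths.

For $u\ne0$, the set $\{\pi\in\Sigma\mid\ip\pi u=0\}$ is a connected $C^1$-manifold because $n\ge3$, and $u$ is a constant solution of \eqref{eq:par} along paths in it.
Hence $Q(u):=Q_\pi(u)$ is independent of $\pi$.
Any two vectors lie in a common $\ker\pi$, so $\sqrt Q$ is a norm satisfying the parallelogram identity.
Differentiating $Q(u)$ along \eqref{eq:par} gives $\ip{\dot\pi}uQ(e,u)=0$ for all $\dot\pi\in T_\pi$ and $u\in\ker\pi$.
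Thus $e$ is $Q$-orthogonal to $\ker\pi$.
Taking $Q$ as the auxiliary inner product, we see that $DF(\pi)$ is parallel to $\pi$ everywhere.
Therefore $F$ is constant on round spheres, which completes the proof.
\end{proof}

\begin{theorem}[Non-contraction near $n-1$]\label{th:ell}
Let $n\ge3$.
If a strictly convex norm on $\R^n$ has $\delta\le n-1$, then its unit ball is an ellipsoid.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:gap}, we may assume $\delta=n-1$.
Letting $s\to n-1$ in \eqref{eq:loop} and then passing from $\cR(\pi,\pi)$ to its closure, we obtain
\begin{equation}\label{eq:spr}
\spr R^\#\le1\qquad\text{for all }\pi\in\Sigma\text{ and }R\in\bR(\pi,\pi).
\end{equation}
We deduce the theorem from \eqref{eq:spr} in five steps.

\begin{step}\label{st:moves}
We first describe two operations on tangent vectors of $\Sigma$.
For the matrix \eqref{eq:rho} and $q\in T_\pi$, \eqref{eq:R} gives
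\begin{equation}\label{eq:cof}
R^\#q=\rho\,\frac{\ip w{e'}q-\ip q{e'}w}{\ip we}=\rho\,\frac{\iota_{e'}(w\wedge q)}{\ip we},\qquad w=\pi-\rho\pi'.
\end{equation}
In particular, $R^\#T_\pi\subset T_{\pi'}$ for all $R\in\bR(\pi,\pi')$.
Note that $q\in T_\pi$ is determined by $\pi\wedge q$.

If $q\ne0$ and $\pi'\in\spn(\pi,q)$, then $w\wedge q=\ip we\,\pi\wedge q$, and \eqref{eq:cof} yields
\begin{equation}\label{eq:turn}
\pi'\wedge R^\#q=\rho\,\pi\wedge q.
\end{equation}
Subdivide an arc of $\Sigma\cap\spn(\pi,q)$ finely, and choose $\rho$ nearly maximal on each piece.
By \eqref{eq:small}, the product of these numbers tends to $1$.
Hence, for \emph{every} $\pi'\in\Sigma\cap\spn(\pi,q)$, there are $R\in\cR(\pi,\pi')$ satisfying \eqref{eq:turn} with $\rho$ arbitrarily close to $1$.
We call them \emph{turns}.

Next, suppose $\ip\pi{e'}>0$ and $e'\ne e$, so that $\ip\pi{e'}<1$ and $\pi\wedge\pi'\ne0$.
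Letting $\rho\to\ip\pi{e'}$, we obtain $R\in\bR(\pi,\pi')$ with
\begin{equation}\label{eq:slide}
\pi'\wedge R^\#q=\frac{\ip\pi{e'}\ip q{e'}}{1-\ip\pi{e'}\ip{\pi'}e}\,\pi\wedge\pi'\qquad\text{for all }q\in T_\pi.
\end{equation}
We call it a \emph{slide}.
\end{step}

\begin{step}\label{st:trans}
We claim that, for any nonzero $q\in T_\pi$ and $q'\in T_{\pi'}$, there is $R\in\bR(\pi,\pi')$ such that $R^\#q$ is a nonzero multiple of $q'$.
This relation between $(\pi,q)$ and $(\pi',q')$ is transitive and, thanks to turns, depends only on the planes they span.
Given two planes, there is a third containing a line of each.
It is thus enough to pass from $\spn(\pi,q_1)$ to $\spn(\pi,q_2)$ for nonzero $q_1,q_2\in T_\pi$.

For nonzero $q\in T_\pi$, consider the open set
\[
O(q):=\{\pi'\in\Sigma\mid\ip\pi{e'}>0,\ \ip q{e'}\ne0\}.
\]
It meets $\spn(\pi,q)$, since the outer normal of the convex curve $\Sigma\cap\spn(\pi,q)$ takes all directions.
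A slide takes $\spn(\pi,q)$ to $\spn(\pi,\pi')$ for any $\pi'\in O(q)$.
Choose $\pi_2\in O(q_2)\cap\spn(\pi,q_2)$.
Then choose $\pi'\in O(q_1)$ such that $q:=\pi'-\ip{\pi'}e\pi$ satisfies $\ip q{e_2}\ne0$; this excludes only a linear hyperplane.
Now $\pi_2\in O(q)$, so we can pass from $\spn(\pi,q_1)$ to $\spn(\pi,q)$ and then to $\spn(\pi,q_2)$.
\end{step}

\begin{step}\label{st:norm}
We construct an extremal norm, in the manner of \cite{RS,Ba}.
Fix a slide $R_0\in\bR(\pi_0,\pi_1)$ and write $R_0^\#q=\ell(q)q_1$ on $T_{\pi_0}$, with $\ell\ne0$ and $q_1\ne0$.
For $q\in T_\pi$, set
\[
N_\pi(q):=\sup\bigl\{|\ell(R^\#q)|\bigm|R\in\bR(\pi,\pi_0)\bigr\}.
\]
Let $q\ne0$.
Step~\ref{st:trans} shows that $N_\pi(q)>0$, and provides $R_1\in\bR(\pi_1,\pi)$ with $R_1^\#q_1=tq$, $t\ne0$.
Then $t\ell(R^\#q)$ is an eigenvalue of $(R_0RR_1)^\#$, so $N_\pi(q)\le1/|t|$ by \eqref{eq:spr}.
Thus $N_\pi$ is a symmetric norm on $T_\pi$, and by construction
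\[
N_{\pi'}(R^\#q)\le N_\pi(q)\qquad\text{for }R\in\bR(\pi,\pi').
\]
Applying this to turns in both directions shows that $N_\pi(q)$ depends only on $\pi\wedge q$.
We denote it by $N(\pi\wedge q)$.
The function $N(\alpha\wedge\beta)$ is symmetric in $\alpha,\beta$ and is a seminorm in each variable.
It is therefore continuous, and comparable to $|\alpha\wedge\beta|$.
For slides, \eqref{eq:slide} gives
\begin{equation}\label{eq:key}
\ip\pi{e'}\,|\ip q{e'}|\,N(\pi\wedge\pi')\le\bigl\langle\pi'-\ip{\pi'}e\pi,e'\bigr\rangle\,N(\pi\wedge q)
\end{equation}
for $q\in T_\pi$ and $\ip\pi{e'}>0$ (both sides vanish if $e'=e$).
\end{step}

\begin{step}\label{st:Hess}
We show that $N(\alpha\wedge w)^2=B_\alpha(w,w)$ for a symmetric matrix $B_\alpha$ depending polynomially on $\alpha$, and that
\begin{equation}\label{eq:conf}
D^2F=\nu B\qquad\text{on }\R^n\setminus\{0\}
\end{equation}
in the sense of distributions, for a nonnegative measure $\nu\ne0$.

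Fix $w,\beta\in\R^n$.
In \eqref{eq:key}, let $\pi,\pi'$ be the normalizations of $\alpha,\alpha+\ve w$ and let $q=\beta-\ip\beta e\pi$.
With $z:=e'-\ip\pi{e'}e\in\ker\pi$, we obtain
\[
\ip\pi{e'}\,|\ip\beta z|\,N(\alpha\wedge w)\le\ip wz\,N(\alpha\wedge\beta).
\]
By \eqref{eq:small}, $\ip\pi{e'}=1+o(\ve)$ and $z=DF(\alpha+\ve w)-DF(\alpha)+o(\ve)$, locally uniformly in $\alpha\ne0$.
As $F$ is convex, we can write $D^2F=A\mu$ with a Radon measure $\mu$ and matrices $A\ge0$ of trace $1$, and the difference quotients of $DF$ converge weakly as measures.
Divide by $\ve$, let $\ve\downarrow0$, and use a countable dense set of pairs $(w,\beta)$.
We find that, for $\mu$-almost every $\alpha$,
\[
|A(w,\beta)|\,N(\alpha\wedge w)\le A(w,w)\,N(\alpha\wedge\beta)\qquad\text{for all }w,\beta.
\]
Taking $\beta=\alpha$ gives $A\alpha=0$.
Where $A(w,w)>0$, the inequality says that $N(\alpha\wedge w)Aw/A(w,w)$ is a subgradient of $N(\alpha\wedge\cdot)$ at $w$.
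Hence the locally Lipschitz function $N(\alpha\wedge w)^2/A(w,w)$ has zero derivative almost everywhere on this set.
The function is even, and the set is dense and connected up to sign.
So $N(\alpha\wedge\cdot)^2$ is a positive multiple of $A$.
By continuity, it is a quadratic form for every $\alpha\in\operatorname{supp}\mu$.

Suppose that $\mu$ does not have full support.
Then $\Sigma$ has an $(n-1)$-dimensional face $\Gamma=\{\pi\in\Sigma\mid e(\pi)=e\}$, with constant tangent space $T$.
Take a ball in $\Gamma$ touching the relative boundary at a point $\pi_*$, and let $\pi'\in\Sigma\setminus\Gamma$ tend to $\pi_*$.
The nonzero functionals $\ip\cdot{e'}$ on $T$, once normalized, subconverge to some $z_*\ne0$.
In the limit, \eqref{eq:key} gives $z_*(\pi_*-\pi)\ge c|\pi_*-\pi|$ for all $\pi\in\Gamma$, with a constant $c>0$.
Since $n-1\ge2$, we can let $\pi$ approach $\pi_*$ along the boundary of the ball from two opposite directions.
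This is a contradiction.

Thus $N(\alpha\wedge w)^2$ is quadratic in $w$ for all $\alpha$, and by symmetry it is quadratic in $\alpha$ as well.
This proves the claim, with $\nu=\mu/\tr B$.
\end{step}

\begin{step}
Finally we integrate \eqref{eq:conf}.
Once smoothness is known, this is a version of the classical characterization of quadrics by their cubic form \cite{NS}, or of Randers norms by their Cartan tensor \cite{MH}.
We include the computation.

The symmetry of the third derivatives of $F$ gives
\[
B_{ij}\partial_k\nu-B_{ik}\partial_j\nu=(\partial_jB_{ik}-\partial_kB_{ij})\nu.
\]
Since $B$ has rank $n-1\ge2$, the linear map $y\mapsto(B_{ij}y_k-B_{ik}y_j)_{i,j,k}$ is injective.
Hence $\d\nu=\nu\vartheta$ for a smooth $1$-form $\vartheta$.
It follows that $\nu$ is a smooth positive function, and $F$ is smooth away from the origin.
The function $\psi:=\nu^{-1/3}$ is $1$-homogeneous, and $\psi^3D^2F(w,w)=N(\alpha\wedge w)^2$ is constant along lines in the direction $w$.
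Differentiating and polarizing, we get
\begin{equation}\label{eq:cubic}
\psi F_{ijk}+\psi_iF_{jk}+\psi_jF_{ik}+\psi_kF_{ij}=0,
\end{equation}
where subscripts now denote derivatives.

Differentiate \eqref{eq:cubic} in $\alpha_l$, antisymmetrize in $k,l$, and contract with $w^iw^j$.
The result is $(D^2\psi\,w)\wedge(D^2F\,w)=0$ for all $w$.
Both Hessians annihilate $\alpha$, and $\ker D^2F=\R\alpha$, so $D^2\psi=\lambda D^2F$ for a smooth function $\lambda$.
Then $F_{ij}\lambda_k=F_{ik}\lambda_j$, and the same injectivity shows that $\lambda$ is constant.
Multiplying \eqref{eq:cubic} by $\lambda$ gives $D^3[\psi^2]=0$.
Therefore $\psi$ is a Euclidean norm, $\lambda>0$, and $F-\psi/\lambda$ is linear.
This is \eqref{eq:Randers}.
\qedhere
\end{step}
\end{proof}

\subsection{Sharpness of the upper bound}

\begin{theorem}[Non-contraction above $n-1$]\label{th:sharp}
Let $n\ge3$.
\begin{enumerate}[{\rm(i)}]
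\item For any $K>1$ and $n-1\le s<n-1+(\frac{K-1}{K+1})^2$, there is a symmetric Minkowski norm on $\R^n$ of distortion at most $K$ which does not satisfy $(\mathrm C_s)$.
\item For $p\in(1,\infty)\setminus\{2\}$, the space $\ell_p^n$ does not satisfy $(\mathrm C_s)$ for any $s<n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\setcounter{step}{0}
In view of Theorem~\ref{th:gap}, we assume $n-1\le s<n$ also in (ii).
We regard $\R^2\subset\R^{n-1}\subset\R^n$ as coordinate subspaces.

\begin{step}\label{st:crit}
We begin with a criterion for the failure of $(\mathrm C_s)$.
If $d:=|\pi-\pi'|+|e-e'|$ lies in $(0,1)$, then $\rho=1-d$ is allowed in \eqref{eq:rho} by \eqref{eq:small}.
It gives $R\in\cR(\pi,\pi')$ with
\begin{equation}\label{eq:near}
|R-I|\le(1+|e'|)(1+|\pi'|)d.
\end{equation}
Next, let $F$ be $C^2$ near $\pi$, and take $w\in T_\pi$ such that $u:=g^*(\pi)w$ satisfies $\ip wu>0$.
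For $\tau>0$ and small $t>0$, the pair $(\pi+(1+\tau)tw,\pi+tw)$ is admissible.
By \eqref{eq:R}, the inverse transpose of its matrix tends to
\[
M:=I+\tau\frac{w\otimes u}{\ip wu}
\]
as $t\to0$.
Joining both ends to $\pi$ by \eqref{eq:near}, we obtain $M^{-\top}\in\bR(\pi,\pi)$.

Now consider such matrices at points $\pi_0,\dots,\pi_{m-1}$, where the data, and possibly the norm, depend on a parameter $\ve$.
Suppose that all $\pi_j$ and $e_j$ tend to $(0,\dots,0,1)$ as $\ve\to0$, and that the matrices converge to $M_0,\dots,M_{m-1}$.
Connect the points cyclically by \eqref{eq:near}.
If $M_*:=M_{m-1}\cdots M_0$ satisfies
\begin{equation}\label{eq:crit}
(\spr M_*)^{n-s}>\det M_*,
\end{equation}
then \eqref{eq:loop}, and hence $(\mathrm C_s)$, fails for small $\ve$.
\end{step}

\begin{step}
To prove (i), choose $L\in(1,K)$ such that $\lambda:=(L+1)^2/(4L)$ satisfies $\lambda(n-s)>1$.
In $\R^2$, put
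\[
G_0:=\operatorname{diag}(L^{-1},L),\quad w_0:=(L,1),\quad u_0:=G_0w_0=(1,L),\quad y:=(1,1).
\]
Then $M_0:=I+\tau\,w_0\otimes u_0/(2L)$ satisfies $\ip{M_0y}y=(1+\lambda\tau)|y|^2$.
Thus $M_0y=\gamma Oy$, where $\gamma\ge1+\lambda\tau$ and $O$ is a rotation whose angle is nonzero and tends continuously to $0$ with $\tau$.
Choose a small $\tau$ such that $(1+\lambda\tau)^{n-s}>1+\tau$ and $O^m=I$ for some $m$.
Set
\[
w_j:=O^jw_0,\qquad G_j:=O^jG_0O^{-j},\qquad M_j:=O^jM_0O^{-j},
\]
extending the matrices by the identity on the remaining coordinates.
Then $M_*y=\gamma^my$ and $\det M_*=(1+\tau)^m$, so \eqref{eq:crit} holds.

It remains to find norms for which $g^*$ is close to each $G_j$ somewhere near $(0,\dots,0,1)$.
Let $\chi\colon[0,\infty)\to[0,1]$ be a smooth compactly supported function, equal to $1$ near $0$, with $r|\chi'(r)|+r^2|\chi''(r)|$ uniformly small (a slowly varying function of $\log r$).
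On $\R^{n-1}$, define
\[
\varphi(z):=\frac12\sum_j\chi(|z-z_j|)\,\ip{(G_j-I)(z-z_j)}{z-z_j},
\]
with the points $z_j$ so far apart that the supports are disjoint.
Then $I+D^2\varphi(z_j)=G_j$.
At every point, $I+D^2\varphi$ is close to a convex combination of $I$ and some $G_j$, so its eigenvalues lie in a compact subset of $(K^{-1},K)$.
For $\alpha=(\bar\alpha,\alpha_n)$, put
\[
\frac12F_\ve(\alpha)^2:=\frac12|\alpha|^2+\ve^2\alpha_n^2\,\varphi\biggl(\frac{\bar\alpha}{\ve\alpha_n}\biggr),
\]
the last term being $0$ when $\alpha_n=0$.
This function is even, $2$-homogeneous and smooth away from the origin, and its Hessian is $(I+D^2\varphi)\oplus1+O(\ve)$.
For small $\ve$, $F_\ve$ is therefore dual to a symmetric Minkowski norm of distortion at most $K$.
Let $\pi_j$ be the normalization of $(\ve z_j,1)$.
Then $g^*(\pi_j)\to G_j$ and $T_{\pi_j}\to\R^{n-1}$, so Step~\ref{st:crit} applies with tangent vectors converging to $w_j$.
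\end{step}

\begin{step}
In (ii), $F$ is the $\ell_r$-norm with $r=p/(p-1)\ne2$.
Let $\pi$ be the normalization of $(\ve z,1)$, where $z\in\R^{n-1}$ has positive entries.
Any $\bar w\in\R^{n-1}$ extends to a vector $w=(\bar w,O(\ve^{r-1}))\in T_\pi$.
Moreover, $g^*(\pi)w=(r-1)(\pi_i^{r-2}w_i)_{i=1}^n$ is a positive multiple of
\[
\bigl(z_1^{r-2}\bar w_1,\dots,z_{n-1}^{r-2}\bar w_{n-1},O(\ve)\bigr).
\]
As $r\ne2$, the numbers $z_i^{r-2}>0$ are arbitrary.
Hence every matrix $I+w\otimes u$, where $w,u\in\R^2$ have positive entries, occurs as a limit in Step~\ref{st:crit}.
Take $w=(1,t)$, $u=(t,1)$, $M_0=I+w\otimes u$ and $M_1=I+u\otimes w$.
As $t\to0$, we have $\det M_*\to1$ and $\spr M_*\to(3+\sqrt5)/2$.
Thus \eqref{eq:crit} holds for small $t>0$.
\qedhere
\end{step}
\end{proof}

Combining the five theorems, we obtain the following classification.

\begin{corollary}
For a Minkowski norm on $\R^n$ with $n\ge3$, exactly one of the following holds.
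\begin{enumerate}[{\rm(1)}]
\item The unit ball is an ellipsoid centered at the origin, and $(\mathrm C_s)$ holds for all $s$.
\item The unit ball is an ellipsoid with another center, and $(\mathrm C_s)$ holds if and only if $s\ge n-1$.
\item The unit ball is not an ellipsoid, $n-1<\delta<n$, and $(\mathrm C_s)$ holds for $s>\delta$ and fails for $s<\delta$.
\end{enumerate}
Moreover, the contraction dimensions of symmetric Minkowski norms are dense in $[n-1,n]$.
\end{corollary}

\begin{remark}
\begin{enumerate}[(a)]
\item The assumption $n\ge3$ is necessary.
For $n=2$, the proof of Theorem~\ref{th:area} bounds $|J^\#|=|J|$, so every Minkowski plane satisfies $(\mathrm C_s)$ for all $s$.
\item The counterexamples in Section~\ref{sc:neg} are $C^\infty$, so the negative results apply to every larger class of convex functions.
The estimates in Section~\ref{sc:pos} are proved for $C^2$-functions.
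Although their constants do not depend on the function, we do not claim them for nonsmooth convex functions, since Hausdorff measures of images need not pass to the limit under approximation.
\item In case (3), we have not determined whether $(\mathrm C_\delta)$ holds.
It would also be interesting to know whether, for $s<\delta$, the flow of a single nonsmooth convex function can carry a set of dimension less than $s$ onto a set of dimension greater than $s$.
\end{enumerate}
\end{remark}

{\small
\begin{thebibliography}{AGS}

\bibitem[AGS]{AGS}
L.~Ambrosio, N.~Gigli and G.~Savar\'e,
Gradient flows in metric spaces and in the space of probability measures.
Second edition, Birkh\"auser, Basel, 2008.

\bibitem[Ba]{Ba}
N.~E.~Barabanov, Lyapunov indicator of discrete inclusions.~I.
Automat.\ Remote Control \textbf{49} (1988), 152--157.

\bibitem[Br]{Br}
H.~Br\'ezis, Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.
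North-Holland, Amsterdam, 1973.

\bibitem[DO]{DO}
A.~Douady and J.~Oesterl\'e, Dimension de Hausdorff des attracteurs.
C.~R.\ Acad.\ Sci.\ Paris S\'er.~A \textbf{290} (1980), 1135--1138.

\bibitem[Fi]{Fi}
A.~F.~Filippov, Differential equations with discontinuous righthand sides.
Kluwer, Dordrecht, 1988.

\bibitem[MH]{MH}
M.~Matsumoto and S.~H\=oj\=o, A conclusive theorem on $C$-reducible Finsler spaces.
Tensor (N.S.) \textbf{32} (1978), 225--230.

\bibitem[NS]{NS}
K.~Nomizu and T.~Sasaki, Affine differential geometry.
Cambridge University Press, Cambridge, 1994.

\bibitem[Oh]{Oh}
S.~Ohta, How does the contraction property fail for convex functions on normed spaces?
arXiv preprint, November 2023.

\bibitem[OS]{OS}
S.~Ohta and K.-T.~Sturm, Non-contraction of heat flow on Minkowski spaces.
Arch.\ Ration.\ Mech.\ Anal.\ \textbf{204} (2012), 917--944.

\bibitem[OZ]{OZ}
S.~Ohta and W.~Zhao, Gradient flows in asymmetric metric spaces and applications.
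arXiv:2206.07591.

\bibitem[RQ]{RQ}
P.~Richt\'arik and X.~Qian, Broximal gradient descent in general norms: convergence without Fej\'er monotonicity.
arXiv:2611.24645.

\bibitem[RS]{RS}
G.-C.~Rota and G.~Strang, A note on the joint spectral radius.
Indag.\ Math.\ \textbf{22} (1960), 379--381.

\end{thebibliography}
}

\end{document}
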